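\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\title{Subadditive Duals with Linearly Many Neurons\\ for Binarized Neural Networks and Mixed-Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subadditive duals certify global optimality in mixed-integer programs, including the training of binarized neural networks, but their known closed forms can be exponentially large. We show that every bounded conic mixed-integer program with $n$ integer variables and an integer objective has an optimal dual function computed by a recurrent network with at most $2n+2$ neurons. The weights are read off the data. Every unrolling of the network is dual feasible, Lipschitz and, for tame cones, tame on bounded sets. The depth needed for optimality is linear in the number of nodes of a branch-and-bound search. For pure integer programs, we obtain a linear-size, least-fixed-point version of the Blair--Jeroslow theorem on bounded ranges.

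Two lower bounds complement the construction. Without recurrence, no architecture of polynomial size suffices, even for the training of one neuron, unless factoring has polynomial-size circuits. With costs on continuous variables, even recurrent monotone networks need exponential size, unconditionally.
\end{abstract}

\section{Introduction}

Binarized neural networks (BNNs) are attractive because their neurons can be read as logical rules. They are usually trained with surrogate gradients, which give no indication of how far the result is from the optimum. Training can also be written as a mixed-integer program (MIP) \citep{bah2020}, and MIPs have a strong dual, whose variable is a subadditive function \citep{moran2012,kocuk2019}. \citet{aspman2024} proposed to treat this dual with tame geometry, so that it could be handled by automatic differentiation. They name as their main open question whether dual functions can be constructed efficiently, ideally in an output-sensitive way.

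The obstacle is size. By the theorem of \citet{blair1982}, the value function of a rational integer program agrees, where it is finite, with a \emph{Gomory function}: one built from linear functions by non-negative combinations, maxima and rounding. Such functions are assembled from cutting-plane proofs, and these can need exponentially many steps even for 0/1 programs \citep{pudlak1997}. The subadditive neural networks of \citet{chetelat2023} add a layer, with new weights, for each round of cuts. Generator functions \citep{klabjan2007,angulo2024} have few parameters, but each evaluation is itself a MIP. The dual functions read off a branch-and-bound tree grow with the tree and are in general not subadditive \citep{wolsey1981,guzelsoy2007}.

Here, we show that the obstacle disappears once the same layer may be applied repeatedly. A single layer with at most $2n+2$ neurons, written down without solving the MIP, generates an increasing sequence of dual feasible functions. The sequence reaches the optimal value, for all right-hand sides in a prescribed range, and the final state encodes an optimal solution (Theorem~\ref{th:main}). The number of repetitions is governed by the size of a branch-and-bound search. It is exponential in the worst case, but the description of the dual function stays small. We then show that neither the recurrence (Theorem~\ref{th:ff}) nor our assumption of an integer objective (Theorem~\ref{th:cont}) can be dropped.

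The construction has three steps. We first encode a node of the search by integer linear forms, so that moving forward in the search only increases the code. We then add to the sum of these forms a small multiple of the infeasibility of the node. The multiple is small enough to keep the sum monotone, and rounding amplifies it to a full unit. Finally, we express branching and backtracking by linear inequalities with non-negative coefficients. The whole search thereby becomes the iteration of one monotone subadditive map.

Several ingredients are known. Scanning integer points lexicographically underlies the cutting-plane algorithms of \citet{neto2012} and \citet{conforti2021}, and the constant-space proofs of \citet{galesi2015}. \citet{dadush2020} convert enumerative branching proofs into cutting-plane proofs. Fixed points of monotone integer inequalities are NP-hard to compute \citep{lagarias1985,bordeaux2011}, and layers defined by fixed points are familiar from deep equilibrium models \citep{bai2019}. Our lower bounds use feasible interpolation \citep{krajicek1997,pudlak1997}, which \citet{glaser2024} applied to branch-and-bound. What is new, to our knowledge, is that one small subadditive map carries out the search for all right-hand sides in the range, and hence defines an optimal dual function.

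\section{Background}

We recall the subadditive dual, the MIP formulation of BNNs, and the facts on tame functions and circuits that we use.

\paragraph{Conic MIPs}
Let $K\subseteq\BR^m$ be a closed, convex, pointed and full-dimensional cone with dual cone $K^*$, and write $u\succeq_K v$ for $u-v\in K$. We consider the value function
\begin{equation}\label{eq:mip}
\varphi(u)=\inf\{c^Tx+d^Ty:\ Ax+Gy\succeq_K u,\ x\in\BZ^n,\ y\in\BR^{n'}\}.
\end{equation}
We call $u$ \emph{feasible} if the constraints have a solution. The given right-hand side is denoted by $b$.

\paragraph{Subadditive dual}
A function $f$ on $\BR^m$ is \emph{dual feasible} if it is subadditive, non-decreasing with respect to $K$, and
\begin{equation}\label{eq:dual}
f(Ax+Gy)=c^Tx+d^Ty\qquad\text{for all }x\in\BZ^n,\ y\in\BR^{n'}.
\end{equation}
Then $f\le\varphi$, and we call $f$ \emph{optimal} if $f(b)=\varphi(b)$.

This is the dual used by \citet{kocuk2019} and \citet{aspman2024}. They require $f(0)=0$, $f(\pm A^j)=\pm c_j$ and $\bar f(\pm G^j)=\pm d_j$ for the columns of $A$ and $G$, where $\bar f(v)=\limsup_{t\to0^+}f(tv)/t$. These conditions follow from \eqref{eq:dual}. Conversely, they give ``$\le$'' in \eqref{eq:dual}, since $f\le\bar f$, and equality follows from $f(v)+f(-v)\ge0$.

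\paragraph{Recasting a BNN as a MIP}
A neuron of a BNN outputs $1$ if a weighted sum of its inputs reaches a threshold, and $0$ otherwise. \citet{bah2020} write training as a linear MIP with one binary variable for each pair of a sample and a non-input neuron. The weights, thresholds and auxiliary products are continuous and bounded. We take one output neuron and the 0--1 loss, and replace the strict inequalities of the formulation by inequalities with a margin. Since there are finitely many binary vectors, a small enough margin does not change which of them are feasible.

\paragraph{Tame functions and backpropagation}
Fix an o-minimal structure expanding the real field, and call a set or function \emph{tame} if it is definable in it \citep{dries1998}. Semialgebraic functions are tame, and tameness is preserved by composition and by infima over tame sets. A function is \emph{locally tame} if its restriction to every bounded box is tame. \citet{bolte2021} show that the Clarke subdifferential of a convex or tame locally Lipschitz function is a \emph{conservative field}, that is, it obeys the chain rule along absolutely continuous curves. They also show that backpropagation through a finite composition of such functions returns a conservative field.

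\paragraph{Circuits}
A \emph{disjoint NP pair} is a pair of disjoint languages in NP. If every such pair can be separated by Boolean circuits of polynomial size, then integers can be factored by such circuits. We also use the following bound, in the form stated by \citet{pudlak1997}.

\begin{theorem}[\citealp{alon1987}]\label{th:ab}
Let $k=\lfloor\frac18(\nu/\log\nu)^{2/3}\rfloor$. A monotone Boolean circuit that accepts all graphs on $\nu$ vertices containing a $k$-clique, and rejects all $(k-1)$-colourable ones, has size $2^{\Omega((\nu/\log\nu)^{1/3})}$.
\end{theorem}

\section{Main Result}

We work with the following class of programs.

\begin{definition}\label{def:class}
The MIP \eqref{eq:mip} is \emph{bounded} if $Ax+Gy\in K$ has no real solution other than $(x,y)=0$. It has an \emph{integer objective} if $c\in\BZ^n$ and $d=0$.
\end{definition}

If the continuous relaxation is feasible, the first condition says exactly that its feasible set is bounded. The training MIP of a BNN satisfies both conditions: all its variables have bounds, and up to a constant the loss is $c^Tx$ with $c\in\{0,\pm1\}^n$.

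\begin{proposition}\label{prop:bounds}
For a bounded MIP there are linear maps $p,q:\BR^m\to\BR^n$, non-decreasing with respect to $K$, such that $p(Ax+Gy)=x$ and $q(Ax+Gy)=-x$ for all real $x,y$.
\end{proposition}

\begin{proof}
If the convex cone $\{(A^T\lambda,G^T\lambda):\lambda\in K^*\}$ were not the whole space, it would lie in a half-space. The normal $(x,y)\ne0$ of that half-space would satisfy $Ax+Gy\in K^{**}=K$, which is excluded. So the cone contains each $(\pm e_j,0)$, and the corresponding vectors $\lambda$ are the rows of $p$ and $q$.
\end{proof}

If bounds on $x$ are among the constraints, we let $p$ and $q$ be the corresponding coordinates of $u$. Every solution for $u$ satisfies $\ell\le x\le r$, where $\ell=\lfloor p(u)\rfloor$ and $r=\lceil-q(u)\rceil$. For a positive integer $R$, put
\[
U_R=\Big\{u\in\BR^m:\ \ell\le r,\ \sum_{j}(r_j-\ell_j)\le R\Big\}.
\]
Every feasible $b$ lies in some $U_R$. For binary variables we can take $R=n$, and all other coordinates of $u$ are then unrestricted.

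\paragraph{The search}
For $0\le k\le n$ and real $\tau,x_1,\dots,x_k$, define
\[
h_k(\tau,x_1,\dots,x_k,u)=\inf\big\|\big(u-Ax-Gy+\kappa,\ c^Tx-\tau+\kappa'\big)\big\|_\infty ,
\]
where the infimum is over real $x_{k+1},\dots,x_n,y$, over $\kappa\in K$ and over $\kappa'\ge0$. This measures the infeasibility of the continuous relaxation with $k$ variables fixed and objective at most $\tau$.

Fix a set $J\subseteq\{0,\dots,n\}$ containing $n$. These are the depths at which the relaxation is tested. A \emph{node} of depth $k$ is an integer vector $(\tau,x_1,\dots,x_k)$ with $\ell_j\le x_j\le r_j$. It is \emph{pruned} if $k\in J$ and $h_k>0$. An unpruned node of depth $k<n$ has the children $x_{k+1}=\ell_{k+1},\dots,r_{k+1}$, in this order. Write $c=c_+-c_-$ with $c_\pm$ the positive and negative parts, and let
\[
\tau_0(u)=c_+^Tp(u)+c_-^Tq(u).
\]
The \emph{search} explores the roots $\tau=\lfloor\tau_0(u)\rfloor,\lfloor\tau_0(u)\rfloor+1,\dots$ in turn, depth first, and stops at the first unpruned node of depth $n$. This is branch-and-bound with a fixed variable order and an increasing objective cutoff. If it stops, let $\mathcal N(u)$ be the number of nodes visited. Let $\delta(u)$ be the minimum of $1$ and the values of $h_k$ at the pruned nodes visited.

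\paragraph{The network}
Let $\alpha\ge1$ bound the absolute values of the entries of $A$ and $c$, and set
\[
M=2R+2,\qquad \varepsilon=\frac1{(M+1)\alpha},\qquad \sigma(t)=t+\operatorname{dist}(t,\BZ).
\]
The activation $\sigma$ is a mixed-integer rounding function \citep{nemhauser1990}. The state is $w=(z,s)$, with neurons $z_0,\dots,z_n$ and $s_k$ for $k\in J$. Put
\begin{gather*}
X_k(z)=z_k-Mz_{k-1},\qquad S_k(z)=z_0+\dots+z_k,\\
H_k(z,u)=S_k(z)+\varepsilon\,h_k\big(z_0,X_1(z),\dots,X_k(z),u\big).
\end{gather*}
The \emph{code} $Z=Z(\tau,x)$ is given by $Z_0=\tau$ and $Z_k=MZ_{k-1}+x_k$, so that $X(Z)=x$.

\begin{definition}[Dual network]\label{def:net}
The layer $\Phi(w,u)$ updates all neurons simultaneously by
\begin{align}
s_k&\leftarrow\sigma\big(\max\{s_k,\ H_k(z,u)\}\big),\label{eq:s}\\
z_k&\leftarrow\sigma\bigg(\max\bigg\{z_k,\
\underbrace{Mz_{k-1}+p_k(u)}_{\text{descend}},\
\underbrace{\frac{(M-1)s_k+z_0+\sum_{j\le k}p_j(u)}{M}}_{\text{advance}},\
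\underbrace{\frac{z_{k+1}+q_{k+1}(u)}{M}}_{\text{backtrack}}\bigg\}\bigg).\label{eq:z}
\end{align}
Terms that refer to a missing neuron are omitted. The initial state is $z^0=Z(\tau_0(u),p(u))$ and $s^0_k=S_k(z^0)$. We put $w^{t+1}(u)=\Phi(w^t(u),u)$, and the output after $t$ steps is $f_t(u)=z_0^t(u)$.
\end{definition}

There are between $n+2$ and $2n+2$ neurons. One step evaluates $|J|$ continuous conic programs and involves no integer optimization. For rational linear data, the network is constructed in polynomial time.

\begin{theorem}\label{th:main}
Let \eqref{eq:mip} be bounded with an integer objective.
\begin{enumerate}
\item[(a)] The functions $f_0\le f_1\le\cdots$ are dual feasible and Lipschitz on $\BR^m$. If $K$ is tame, they are locally tame.
\item[(b)] If $u\in U_R$ is feasible, then $f_t(u)=\varphi(u)$, and $X(z^t(u))$ is the integer part of an optimal solution, for all
\[
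t\ \ge\ T(u)=\mathcal N(u)\left(2+\left\lceil\log_2\frac{(2R+3)\alpha}{\delta(u)}\right\rceil\right).
\]
\item[(c)] If $u\in U_R$ is infeasible, then $f_t(u)\to+\infty$.
\end{enumerate}
\end{theorem}

For rational linear data, the logarithm in (b) is polynomial in the input size, since $h_k$ is the value of a linear program.

The proof uses the following identity, obtained by summing the definitions of $X_1,\dots,X_k$:
\begin{equation}\label{eq:id}
Mz_k=(M-1)S_k(z)+z_0+\sum_{j=1}^kX_j(z)\qquad\text{for all real }z.
\end{equation}
Let $D$ be the integer matrix that maps $x$ to the state with $z=Z(c^Tx,x)$ and $s_k=S_k(z)$.

\begin{lemma}\label{lem:layer}
We have $h_k=0$ exactly when the corresponding relaxation is feasible. The layer $\Phi$ is Lipschitz, jointly subadditive, non-decreasing in $w$, and non-decreasing in $u$ with respect to $K$. Moreover, $\Phi(w,u)\ge w$, $\Phi(0,0)=0$, and
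\begin{equation}\label{eq:shift}
\Phi(w+Dx,\ u+Ax+Gy)=\Phi(w,u)+Dx\qquad\text{for all }x\in\BZ^n,\ y\in\BR^{n'}.
\end{equation}
\end{lemma}

\begin{proof}
The function $h_k$ is the distance from a linear function of its arguments to the convex cone
\[
C_k=\{(Ax+Gy-\kappa,\,-c^Tx-\kappa'):\ x_1=\dots=x_k=0,\ \kappa\in K,\ \kappa'\ge0\}.
\]
Hence it is sublinear and Lipschitz. The set $C_k$ is a linear image of a closed cone, and by boundedness only the origin of that cone is mapped to zero. So $C_k$ is closed and the infimum is attained, which gives the first claim. Since $K+K\subseteq K$, the function $h_k$ is non-decreasing in $u$.

A unit change in $\tau$ changes $h_k$ by at most $1$, and a unit change in $x_j$ changes it by at most $\alpha$. Increasing one of $z_0,\dots,z_k$ by $t$ therefore changes $h_k(z_0,X_1(z),\dots,X_k(z),u)$ by at most $(M+1)\alpha t=t/\varepsilon$. It also increases $S_k$ by $t$. So $H_k$ is non-decreasing in $z$.

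All terms inside the maxima are thus sublinear, Lipschitz and non-decreasing. The function $\sigma$ is subadditive, being the sum of a linear function and the distance to a subgroup. It is also non-decreasing and $2$-Lipschitz, with $\sigma(t)\ge t$ and $\sigma(0)=0$. This gives everything except \eqref{eq:shift}.

Under the shift in \eqref{eq:shift}, $z_0$ increases by $c^Tx$, both $X(z)$ and $p(u)$ increase by $x$, and $q(u)$ decreases by $x$. The value of $h_k$ is unchanged, as one sees by translating the variables of its infimum. Consequently, every term in the maximum of a neuron increases by the corresponding entry of $Dx$. For the advance term, this is \eqref{eq:id} applied to $Z(c^Tx,x)$. Finally, $\sigma$ commutes with integer translations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) The initial state is linear and non-decreasing in $u$, and $w^0(Ax+Gy)=Dx$. If $w^t$ is subadditive, Lemma~\ref{lem:layer} gives
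\[
w^{t+1}(u+v)\le\Phi\big(w^t(u)+w^t(v),\,u+v\big)\le w^{t+1}(u)+w^{t+1}(v).
\]
By the same induction, $w^t$ is Lipschitz and non-decreasing, and $w^t(Ax+Gy)=Dx$ for integer $x$. The first entry of $Dx$ is $c^Tx$, so $f_t$ is dual feasible. The sequence increases because $\Phi(w,u)\ge w$. If $K$ is tame, so is each $h_k$. On a bounded box, $f_t$ uses only finitely many linear pieces of $\sigma$, and so it is tame there. We also record that, by monotonicity,
\begin{equation}\label{eq:upper}
w^t(u)\le Dx\qquad\text{for every solution }(x,y)\text{ for }u.
\end{equation}

(b) By \eqref{eq:upper}, $\tau_0(u)\le\varphi(u)$. A node $(\tau,x)$ of depth $n$ is unpruned exactly when $x$ extends to a solution with $c^Tx\le\tau$, and then its ancestors are unpruned too. So the search stops at a node $(\varphi(u),x^*)$ with $x^*$ optimal. We show that the network keeps up with the search.

Let $L=\lceil\log_2(1/(\varepsilon\delta))\rceil$, where $\delta=\delta(u)$. We have $\sigma(t)=\min\{2t,1\}$ on $[0,1]$, and every neuron occurs in its own maximum. Hence:
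\begin{quote}
$(*)$ If a term in the maximum of a neuron is at least $a+\varepsilon\delta$ with $a\in\BZ$, then $L$ steps later the neuron is at least $a+1$. If the term is at least $a+\frac12$, one step suffices.
\end{quote}
Consider a node $(\tau,x_1,\dots,x_k)$ with code $Z_0,\dots,Z_k$. Say that the network has \emph{entered} the node if $z_j\ge Z_j$ for all $j\le k$. Say that it has \emph{left} the node if, in addition, $z_k\ge Z_k+1$. Both properties persist, since the state never decreases. The first root is entered at time $0$. Leaving a node is the same as entering its next sibling, if it has one, where consecutive roots count as siblings. The search makes three other kinds of move.

\emph{Descending.} Suppose a node of depth $k<n$ has been entered. The descend term of $z_{k+1}$ is then at least $MZ_k+\ell_{k+1}$. So the first child is entered one step later.

\emph{Pruning.} Suppose a pruned node of depth $k$ has been entered. Since $H_k$ is non-decreasing and depends only on $z_0,\dots,z_k$ and $u$,
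\[
H_k(z,u)\ge H_k(Z,u)\ge S_k(Z)+\varepsilon\delta .
\]
By $(*)$, we have $s_k\ge S_k(Z)+1$ after $L$ steps. By \eqref{eq:id} and $p_j(u)\ge\ell_j$, the advance term of $z_k$ is then at least
\[
Z_k+\frac{M-1-\sum_{j\le k}(x_j-\ell_j)}{M}\ \ge\ Z_k+\frac{M-1-R}{M}\ =\ Z_k+\frac12 .
\]
So the node is left one step later.

\emph{Backtracking.} Suppose a last child, with $x_k=r_k$, has been left. Since $r_k+q_k(u)\ge0$, the backtrack term of $z_{k-1}$ is at least
\[
\frac{MZ_{k-1}+r_k+1+q_k(u)}{M}\ \ge\ Z_{k-1}+\frac1M\ \ge\ Z_{k-1}+\varepsilon\delta .
\]
So the parent is left within $L$ steps.

Each visited node thus accounts for at most one step to enter it and $L+1$ steps to leave it. By time $(L+2)\mathcal N(u)=T(u)$, the final node has been entered, that is, $z^t\ge Z(c^Tx^*,x^*)$. The reverse inequality is \eqref{eq:upper}. Hence $f_t(u)=\varphi(u)$ and $X(z^t)=x^*$.

(c) If $u$ is infeasible, the search exhausts the finite tree below each root. The moves above, with $\delta$ taken over that tree, show that each root is eventually left. So $z_0^t\to\infty$.
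\end{proof}

The proof also applies with the ceiling function in place of $\sigma$. One loses the Lipschitz property, and can take $L=1$.

The word ``locally'' in (a) cannot be removed. If a dual feasible $f$ is tame on all of $\BR^m$, then $t\mapsto f(tA^j)-tc_j$ is tame and periodic, hence identically zero. Then $f(Ax+Gy)\le c^Tx$ for all real $x$, and $f(b)$ does not exceed the value of the continuous relaxation.

\paragraph{Consequences}
We first obtain the announced version of the Blair--Jeroslow theorem.

\begin{corollary}\label{cor:bj}
Consider a bounded program $\min\{c^Tx:Ax\ge u,\ x\in\BZ^n\}$ with integer $A$ and $c$. In time polynomial in the input size and $\log R$, one can construct $2n+m+4$ inequalities in $n+2$ integer unknowns, each of the form
\[
w_i\ \ge\ \omega^Tw+\lambda^Tu\qquad\text{with }\omega\ge0,\ \lambda\ge0,
\]
with the following property. For $u\in U_R$, the system is solvable exactly when $u$ is feasible. It then has a least solution, whose first entry is $\varphi(u)$.
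\end{corollary}

\begin{proof}
Take $J=\{n\}$. Here $h_n=\max\{0,\,c^Tx-\tau,\,\max_i(u-Ax)_i\}$. So $H_n$ is a maximum of $m+2$ linear forms, whose coefficients are non-negative by the choice of $\varepsilon$. Require $s_n$ to dominate these forms. Add the $2n+1$ inequalities given by the descend, advance and backtrack terms, and $z_0\ge\tau_0(u)$.

An integer solution dominates $w^0(u)$ and is a fixed point of $\Phi(\cdot,u)$, so it dominates every $w^t(u)$. By Theorem~\ref{th:main}(c), there is none if $u$ is infeasible. If $u$ is feasible, then $w^t(u)=Dx^*$ for $t>T(u)$, by the proof of (b) together with \eqref{eq:s} and \eqref{eq:upper}. This is an integer fixed point that dominates $w^0(u)$, and hence it is the least solution.
\end{proof}

The network can also be given trainable weights. Add to the maximum of each neuron $i$ a term $\omega_i^Tw+\lambda_i^Tu$, subject to
\[
\omega_i\ge0,\qquad\lambda_i\in K^*,\qquad\omega_i^TD+\lambda_i^TA=D_i,\qquad\lambda_i^TG=0,
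\]
where $D_i$ is the $i$th row of $D$. These conditions define a non-empty convex set $\Theta$ of dimension $O(n(n+m))$. Write $f_{t,\theta}$ for the output with weights $\theta\in\Theta$.

\begin{corollary}\label{cor:bnn}
In the setting of Theorem~\ref{th:main}, let $K$ be tame and let $b\in U_R$ be feasible. Every $f_{t,\theta}$ is dual feasible. The objective of the finite-dimensional dual
\[
\sup_{\theta\in\Theta}f_{t,\theta}(b)
\]
is locally Lipschitz and locally tame, and backpropagation returns a conservative field for it. There is no duality gap for $t\ge T(b)$. This applies to the training of BNNs, with $R=n$ equal to the number of samples times the number of non-input neurons.
\end{corollary}

\begin{proof}
The new terms are linear, non-decreasing and compatible with \eqref{eq:shift}. So the proof of Theorem~\ref{th:main}(a) applies, and $f_t\le f_{t,\theta}\le\varphi$ by monotonicity. The objective is a finite composition of bilinear maps, tame convex functions and $\sigma$, so the results of \citet{bolte2021} apply.
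\end{proof}

Training thus serves only to obtain good bounds at a smaller depth. For a BNN, the final state gives optimal activations $X(z)$, and optimal weights follow from one linear program.

\paragraph{Recurrence is necessary}
Both lower bounds rest on the fact that subadditivity alone implies an interpolation property, however the function is represented.

Let $K=\BR^m_+$. Suppose the variables are divided into \emph{left}, \emph{shared} and \emph{right} ones, and that no row contains both a left and a right variable. Call a row \emph{left} if it contains a left variable, and \emph{right} otherwise. Let $\xi$ be an assignment to the shared variables that respects integrality. Substituting $\xi$ leaves a residual right-hand side $u_L(\xi)+u_R(\xi)$, whose two parts are supported on the left and the right rows. Let $\varphi_L(\xi)$ be the least cost of an assignment to the left variables that, together with $\xi$, satisfies the left rows. Define $\varphi_R(\xi)$ likewise.

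\begin{lemma}\label{lem:split}
Every optimal dual function $f$, even one taking the value $+\infty$, satisfies
\[
\varphi(b)-\operatorname{cost}(\xi)-\varphi_R(\xi)\ \le\ f(u_L(\xi))\ \le\ \varphi_L(\xi).
\]
\end{lemma}

\begin{proof}
A left assignment as above, with all other variables set to zero, is a solution for $u_L(\xi)$. So $f(u_L(\xi))\le\varphi_L(\xi)$, and similarly $f(u_R(\xi))\le\varphi_R(\xi)$. By subadditivity and \eqref{eq:dual}, $f(b)\le\operatorname{cost}(\xi)+f(u_L(\xi))+f(u_R(\xi))$.
\end{proof}

Consider a single neuron with weights $\omega$ and threshold $\lambda$, and samples $a_i$ that are 0/1 vectors with at most three ones. With error indicators $x_i$, the training MIP is
\begin{equation}\label{eq:neuron}
\begin{aligned}
\min\ \sum_ix_i\quad\text{s.t.}\quad
&\omega^Ta_i-\lambda+9x_i\ge0&&\text{if $a_i$ has label }1,\\
&\lambda-\omega^Ta_i+9x_i\ge1&&\text{if $a_i$ has label }0,\\
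&\omega_j,\lambda\in[-2,2],\quad x_i\in\{0,1\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:ff}
Suppose that every program \eqref{eq:neuron} has an optimal dual function that a Boolean circuit of polynomial size approximates within $1/3$ on $\{-6,\dots,6\}^m$. Then every disjoint NP pair is separated by circuits of polynomial size.
\end{theorem}

The hypothesis covers any representation that can be evaluated in polynomial time, whatever its activations and the signs of its weights.

\begin{proof}
Fix a disjoint NP pair and an input length. By the Cook--Levin theorem, there are 3-CNFs $\Psi_L$ and $\Psi_R$ of polynomial size, sharing only the input variables, such that an input $\beta$ lies in the first language exactly when $\Psi_L(\beta,\cdot)$ is satisfiable, and in the second exactly when $\Psi_R(\beta,\cdot)$ is. Their conjunction is unsatisfiable. Let $V=V_L+V_S+V_R$ count the left, shared and right Boolean variables. Add the clause $v\vee\neg v$ for each variable $v$.

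We use a hitting-set encoding in the style of \citet{hoffgen1995}, with one feature for each literal. The samples are the unit vector of each literal, with label $1$; the indicator vector of each clause, with label $0$; and $V+1$ copies of the zero vector, with label $0$. Call sample $i$ \emph{charged} if $x_i=1$.

We claim that $\varphi(b)\ge V+1$. In a solution of cost at most $V$, some zero sample is uncharged, so $\lambda\ge1$. An uncharged literal has weight at least $\lambda$. So every uncharged clause contains a charged literal. The charged literals, together with one literal from each charged clause, form a set of at most $V$ literals that meets every clause. This set contains exactly one literal of each variable, and is therefore a satisfying assignment. That is a contradiction.

Conversely, a truth assignment translates as follows. Put $\lambda=1$. Give each true literal weight $-2$ and charge it, and give each false literal weight $1$. The false literals, the zero samples and the satisfied clauses then need no charge, so the cost is one per variable.

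Let the left variables of the MIP be the weights and indicators of the left literals, and the indicators of the clauses of $\Psi_L$ and of the added clauses for left variables. Define the right variables likewise, and let the rest be shared. An input $\beta$ translates into a shared assignment $\xi$ of cost $V_S$. If $\beta$ is in the first language, then $\varphi_L(\xi)\le V_L$. If it is in the second, then $\varphi_R(\xi)\le V_R$. Lemma~\ref{lem:split} gives
\[
f(u_L(\xi))\le V_L\quad\text{in the first case},\qquad f(u_L(\xi))\ge V_L+1\quad\text{in the second}.
\]
Each entry of $u_L(\xi)$ is an integer in $[-6,6]$ that depends on at most three bits of $\beta$. Comparing the approximate value of $f$ with $V_L+\frac12$ thus separates the pair.
\end{proof}

\paragraph{An integer objective is necessary}
General costs can be handled to any accuracy $\gamma>0$ by minimizing a new, bounded integer variable $x_0$ subject to $\gamma x_0\ge c^Tx+d^Ty$. This adds at most two neurons. For the original program, however, an exactly optimal dual function can require exponential size, even in the following broad model.

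\begin{definition}
A \emph{monotone system} of size $N$ consists of inequalities $w_i\ge F_i(w,u)$, for $i=1,\dots,N$, in real unknowns. Each \emph{gate} $F_i$ is real-valued and non-decreasing in all arguments, and either is convex or depends on at most two arguments. The system \emph{computes} $f$ at $u$ if it has a least solution, and the first entry of that solution is $f(u)$.
\end{definition}

For $K=\BR^m_+$, our network is such a system of size at most $4n+4$. Each neuron needs one gate for $\sigma$, and one convex gate for its maximum, in which we include the initial value. This system computes the dual function $\sup_tf_t$ at all feasible $u\in U_R$.

\begin{theorem}\label{th:cont}
There are bounded linear MIPs of size polynomial in $\nu$, with $n$ binary variables and with costs on two continuous variables, for which the following holds. If $f:\BR^m\to\BR\cup\{+\infty\}$ is an optimal dual function, then every monotone system that computes $f$ at all feasible $u\in U_n$ has size $2^{\Omega((\nu/\log\nu)^{1/3})}$.
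\end{theorem}

The reason is that, near a generic point of the diagonal, a monotone system behaves like a monotone Boolean circuit. We write $\one_S$ for the indicator vector of a set $S$, and $\one$ for the all-ones vector.

\begin{lemma}\label{lem:local}
Suppose a monotone system of size $N$ has a least solution $w(\zeta)$ for every input $\zeta\in[0,1]^E$. Then there are $\lambda\in(0,1)$ and a monotone Boolean circuit $C$ of size $O(N^2(N+|E|))$ such that, for all $S\subseteq E$ and all small enough $\eta>0$,
\[
w_1(\lambda\one+\eta\one_S)>w_1(\lambda\one)\iff C(S)=1 .
\]
\end{lemma}

\begin{proof}
A solution for an input is also a solution for every smaller input, so $w(\zeta)$ is non-decreasing. If $w$ is a solution, so is $F(w,\zeta)$, and hence $w(\zeta)=F(w(\zeta),\zeta)$. Choose $\lambda$ at which all the monotone functions $t\mapsto w_i(t\one)$ are continuous, and put $o=(w(\lambda\one),\lambda\one)$.

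Say that gate $i$ \emph{responds} to a set $I$ of arguments if $F_i(o+\eta\one_I)>F_i(o)$ for all $\eta>0$. Otherwise, equality holds for all small $\eta$. Responding is a monotone Boolean function of $I$. For a gate with two arguments, it depends on two bits. For a convex gate, it is a disjunction. Indeed, $o+\frac{\eta}{|I|}\one_I$ is the average of the points $o+\eta e_j$ with $j\in I$. So a convex gate that responds to no single element of $I$ does not respond to $I$.

Let $P_0=\emptyset$, and let $P_j$ be the set of gates that respond to $P_{j-1}\cup S$. These sets increase, and they stabilize at $P=P_N$. Let $C$ test whether $1\in P$. It consists of $N$ rounds with $O(N(N+|E|))$ gates each.

Put $\zeta=\lambda\one+\eta\one_S$. We show by induction on $j$ that $w_i(\zeta)>w_i(\lambda\one)$ for $i\in P_j$. By the induction hypothesis, $(w(\zeta),\zeta)\ge o+\eta'\one_{P_{j-1}\cup S}$ for some $\eta'>0$. Hence $w_i(\zeta)=F_i(w(\zeta),\zeta)>F_i(o)=w_i(\lambda\one)$.

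For the converse, let $w'$ agree with $w((\lambda+\eta)\one)$ on $P$ and with $w(\lambda\one)$ elsewhere. For $i\in P$, monotonicity gives $F_i(w',\zeta)\le w'_i$. By the choice of $\lambda$, we have $(w',\zeta)\le o+\eta''\one_{P\cup S}$, where $\eta''\to0$ as $\eta\to0$. A gate $i\notin P$ does not respond to $P\cup S$, so $F_i(w',\zeta)\le F_i(o)=w'_i$ for small $\eta$. Thus $w'$ is a solution for $\zeta$, and $w_i(\zeta)\le w_i(\lambda\one)$ for all $i\notin P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
Let $E$ be the set of pairs of $\nu$ vertices, and let $k$ be as in Theorem~\ref{th:ab}. The shared variables are $\zeta\in[0,1]^E$. The left variables are $x\in\{0,1\}^\nu$ and $y_L\in[0,1]$. The right variables are $\chi\in\{0,1\}^{\nu\times(k-1)}$ and $y_R\in[0,1]$. We minimize $y_L+y_R$ subject to
\begin{align*}
&\textstyle\sum_vx_v\ge k,&&y_L\ge\zeta_{vv'}+x_v+x_{v'}-2,\\
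&\textstyle\sum_i\chi_{vi}\ge1,&&y_R\ge1-\zeta_{vv'}+\chi_{vi}+\chi_{v'i}-2,
\end{align*}
for all vertices $v\ne v'$ and colours $i$. Two of the vertices selected by $x$ share a colour, so $y_L+y_R\ge1$. The value $1$ is attained at $\zeta=0$. Hence $\varphi(b)=1$.

Put $g(\zeta)=f(u_L(\zeta))$. For every colouring with $k-1$ colours and every set $Q$ of $k$ vertices, Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:sandwich}
\min_{e\text{ monochromatic}}\zeta_e\ \le\ g(\zeta)\ \le\ \max_{e\subseteq Q}\zeta_e .
\end{equation}
The vector $u_L(\zeta)$ is feasible and lies in $U_n$. Each of its entries is constant or equal to some $\zeta_e-2$. A system of size $N$ for $f$ therefore gives one for $g$ on $[0,1]^E$. Let $\lambda$ and $C$ be as in Lemma~\ref{lem:local}.

By \eqref{eq:sandwich}, $g(\lambda\one)=\lambda$. If the graph $E\setminus S$ contains a $k$-clique, then $g(\lambda\one+\eta\one_S)\le\lambda$, so $C(S)=0$. If $E\setminus S$ is $(k-1)$-colourable, then $g(\lambda\one+\eta\one_S)\ge\lambda+\eta$, so $C(S)=1$. The dual circuit, in which conjunctions and disjunctions are exchanged, computes $\Gamma\mapsto1-C(E\setminus\Gamma)$. It is monotone, has size $O(N^2(N+\nu^2))$, and satisfies the hypothesis of Theorem~\ref{th:ab}. The bound on $N$ follows.
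\end{proof}

\section{An Example}

To see the network at work, take a neuron that has only a bias $y$, and two samples with opposite labels:
\[
\min\ x_1+x_2\quad\text{s.t.}\quad y+2x_1\ge0,\quad-y+2x_2\ge1,\quad x\in\{0,1\}^2 .
\]
The relaxation has value $\frac12$, and the optimum is $1$. With $J=\{2\}$, we have $R=2$, $M=6$ and $\varepsilon=\frac1{14}$. By \eqref{eq:upper}, the four neurons $z_0,z_1,z_2,s_2$ hold lower bounds on
\[
x_1+x_2,\qquad7x_1+6x_2,\qquad42x_1+37x_2,\qquad50x_1+44x_2 .
\]
At the given right-hand side,
\[
h_2(\tau,x)=\max\{0,\ x_1+x_2-\tau,\ \tfrac12-x_1-x_2,\ -x_1,\ -x_2,\ x_1-1,\ x_2-1\}.
\]
With the ceiling as activation, the state evolves as follows.
\begin{center}
\begin{tabular}{c|rrrrrrrrr}
$t$&0&2&4&6&8&10&12&14&16\\\hline
$z_0$&0&0&0&0&0&0&1&1&1\\
$z_1$&0&0&0&1&1&1&2&6&6\\
$z_2$&0&1&2&6&7&8&12&36&37\\
$s_2$&0&1&2&4&8&9&11&21&44
\end{tabular}
\end{center}
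At $t=0,2,6,8$, the vector $z$ is the code of one of the four leaves with cutoff $\tau=0$. All four are pruned, and backtracking raises the dual bound to $1$ at $t=12$. At $t=16$ the state is a fixed point, and $X(z)=(0,1)$ is optimal.

\section{Conclusions and Limitations}

Bounded conic MIPs with an integer objective, and BNN training in particular, have optimal subadditive dual functions generated by one explicit layer with linearly many neurons. The functions are Lipschitz, and for tame cones they are locally tame and admit backpropagation. Their depth is linear in the size of a branch-and-bound search. For this class, this answers the question of \citet{aspman2024} on constructing dual functions. Theorem~\ref{th:ff} shows that, under a standard assumption, no construction can always yield functions that are also evaluated in polynomial time.

Several limitations remain. The depth can be exponential, and we do not claim that the network is faster than branch-and-bound. We differentiate through a finite unrolling rather than through an implicit function theorem, since the fixed point is not unique: every solution $x$ gives a fixed point $Dx$. The weights depend on the range $R$, whereas a Gomory function of \citet{blair1982} serves all feasible right-hand sides. Finally, our depth bound refers to a fixed variable order. It is open how much depth the trainable weights of Corollary~\ref{cor:bnn} can save, and whether gradient methods find such weights.

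\end{document}
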